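# Sharp bounds for the dependence of a pair of unit vectors generated by Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2009) obtained a distribution for two unit vectors from the points at which Brownian motion leaves two concentric balls with radii in the ratio $\rho$. We determine how far the dependence in this model can change when the balls are replaced by $\rho K$ and $K$, where $K\subset\mathbb R^d$ is bounded, is star-shaped about the starting point and has a Lipschitz gauge. The maximal correlation of the pair is at least $\rho$, with equality only for Kato's model. If $K$ is convex, it is less than $\rho^{1/2}$, and this bound is sharp in every dimension $d\ge2$. Without convexity, the sharp bound is $\rho^{1/4}$ for $d=2$ and $1$ for $d\ge3$. The convex case rests on a monotonicity formula for Brownian occupation measures, which also yields dimension-free Poincaré and entropy inequalities for the harmonic measure of a bounded convex domain.

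## 1. Introduction

Paired directions, such as the wind directions at one site at two times of day, call for models whose dependence is easy to interpret. Kato (2009) generated such a model by starting Brownian motion at the origin and recording the directions in which it first reaches the spheres of radii $\rho$ and $1$. The two marginals coincide, both regressions are linear, and the correlation coefficient of Johnson and Wehrly (1977) equals $\rho$. Further distributions based on Brownian motion and spheres were given by Kato and Jones (2013).

The construction makes sense for the dilates $\rho K$ and $K$ of a star-shaped domain. Boudabra (2026) considered transport costs between exits from such pairs of domains. Our concern is the strength of their dependence. We measure it by the maximal correlation $R$ of Gebelein (1941), which does not depend on how boundary points are labelled by unit vectors.

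Sharp results are available for two special shapes. For the centred ball, conditional expectation is given by the Poisson semigroup, whose hypercontractivity was determined by Beckner (1992). For a half-space, the exit points form a Cauchy process, so results for independent increments apply. Dembo, Kagan and Shepp (2001), Novak (2004) and Bryc, Dembo and Kagan (2005) showed that the partial sums of $m$ and $n\ge m$ i.i.d. variables have maximal correlation $(m/n)^{1/2}$. Kamath and Nair (2015) gave an entropy version, and Chang and Chen (2024) treated Lévy processes and random subvectors. For a bounded domain, however, the increments of the exit points are not independent.

In the plane, the problem can be expressed through composition operators on the Hardy space. Shapiro (2000) characterized the strict contractions on functions vanishing at the origin. Bourdon and Shapiro (1997) and Poggi-Corradini (1997) related the essential spectral radius to the growth of the Koenigs map. That radius bounds the norm from below, whereas we also need bounds from above.

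The aim of this paper is to find the best possible bounds on $R$. For the star domains defined in Section 2 and every $\rho\in(0,1)$, they are as follows.

| Class of domains | Minimum of $R$ | Supremum of $R$ |
|---|---|---|
| Bounded convex, any fixed $d\ge2$ | $\rho$ | $\rho^{1/2}$ |
| Star domains, $d=2$ | $\rho$ | $\rho^{1/4}$ |
| Star domains, any fixed $d\ge3$ | $\rho$ | $1$ |

The minimum is attained only by balls centred at the starting point, and none of the suprema is attained. The main result is the upper bound for convex domains. It extends the half-space inequalities for variance and entropy to all bounded convex domains, with no loss in the constant. To our knowledge, this bound, the monotonicity formula behind it and the bound $\rho^{1/4}$ are new.

Section 2 defines the model. Section 3 gives the lower bound and the bounds for convex domains, and Section 4 treats the bivariate circular case. Section 5 constructs examples which show that the bounds cannot be improved. The longer proofs are in the appendices.

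## 2. A model based on a star domain

### 2.1. Definition of the model

Let $d\ge2$. A *gauge* is a Lipschitz function $N$ on $\mathbb R^d$ such that $N(tx)=tN(x)$ for $t\ge0$ and $N(x)>0$ for $x\ne0$. We call $K=\{x;N(x)<1\}$ a *star domain*. Every bounded open convex set containing the origin is a star domain, and its gauge is subadditive.

Let $\{B_s;s\ge0\}$ be standard Brownian motion in $\mathbb R^d$ with $B_0=0$, and let $\tau_t=\inf\{s;N(B_s)=t\}$. Fix $\rho\in(0,1)$ and an orthogonal matrix $Q$. Define

$$
(X,Y)=\left(\frac{B_{\tau_\rho}}{\rho},\,B_{\tau_1}\right),\qquad
(U,V)=\left(Q\frac{X}{\|X\|},\,\frac{Y}{\|Y\|}\right).
$$

When $N$ is the Euclidean norm, $(U,V)$ has Kato's distribution $BS_d(\rho Q)$.

Radial projection is a homeomorphism from $\partial K$ onto $S^{d-1}$. Measures of dependence that are invariant under one-to-one transformations therefore agree for $(U,V)$ and $(X,Y)$, and we work with the latter pair.

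### 2.2. Marginals and conditionals

Let $\omega_x$ be the exit distribution from $K$ for Brownian motion started at $x$, and put $\omega=\omega_0$. By Harnack's inequality, $C^{-1}\omega\le\omega_x\le C\omega$ uniformly for $x$ in a compact subset of $K$. Each $f\in L^1(\omega)$ thus has a harmonic extension $h(x)=\int f\,d\omega_x$.

Since $N$ is Lipschitz, $K$ satisfies the exterior cone condition. If $f$ is continuous, then $h$ is therefore continuous on $\overline K$ with boundary values $f$. In particular, the support of $\omega$ is all of $\partial K$.

The following routine extension of Theorems 1 and 2 of Kato (2009) holds for every star domain. A prime denotes the transpose of a vector.

**Theorem 1.** *Both $X$ and $Y$ have distribution $\omega$. If $f\in L^1(\omega)$ has harmonic extension $h$, then*

$$
E\{f(Y)\mid X\}=h(\rho X).\tag{2.1}
$$

*In particular, $E(Y)=0$, $E(Y\mid X)=\rho X$ and $E(XY')=\rho\Sigma$, where $\Sigma=E(YY')$ is nonsingular. All the linear canonical correlations of $(X,Y)$ equal $\rho$.*

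**Proof.** Brownian scaling shows that $B_{\tau_t}/t\sim\omega$ for every $t>0$, and (2.1) is the strong Markov property. The moment formulas follow because linear functions are harmonic. The matrix $\Sigma$ is nonsingular because $\omega$ has full support. $\square$

### 2.3. Measures of dependence

Theorem 1 shows that the linear correlations of $(X,Y)$ do not detect the shape of $K$. To describe nonlinear dependence, define an operator on $L^2(\omega)$ by $Tf(x)=h(\rho x)$.

By Harnack's inequality, $(X,Y)$ has a density with respect to $\omega\otimes\omega$ which is bounded above and away from zero. Hence $T$ is a Hilbert–Schmidt operator, and its singular values on the functions with mean zero satisfy $1>r_1\ge r_2\ge\cdots$. The maximal correlation and Pearson's mean square contingency are

$$
R=\sup_{f,g}\operatorname{Corr}\{g(X),f(Y)\}=r_1,\qquad \chi^2=\sum_{j\ge1}r_j^2 .
$$

Both upper bounds on $R$ will be derived from the next lemma. For $f\in L^2(\omega)$ with harmonic extension $h$, write

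$$
\varphi_f(t)=\operatorname{Var}\{h(B_{\tau_t})\}=\int\{h(ty)-h(0)\}^2\,\omega(dy),\qquad0\le t<1.
$$

**Lemma 1.** *Let $0<\kappa<2$. If $\varphi_f(t)/t^\kappa$ is nondecreasing on $(0,1)$ for every $f\in L^2(\omega)$, then $R^2<\rho^\kappa$.*

**Proof.** Since $T$ is compact, there is an $f$ with variance $1$ such that $R^2=\varphi_f(\rho)$. Jensen's inequality gives $\varphi_f(t)\le1$. Letting $t\uparrow1$ and using monotonicity, we see that $\varphi_f(t)/t^\kappa\le1$ throughout $(0,1)$. Thus $R^2\le\rho^\kappa$, and equality would force $\varphi_f(t)=t^\kappa$ on $[\rho,1)$.

The function $h$ extends holomorphically to a complex neighbourhood of each compact subset of $K$, so $\varphi_f$ is real analytic. Equality would therefore give $\varphi_f(t)=t^\kappa$ on $(0,1)$. This contradicts $\varphi_f(t)=O(t^2)$ as $t\downarrow0$. $\square$

## 3. Bounds in general dimension

### 3.1. A lower bound

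Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$. Let $r_1^\circ\ge r_2^\circ\ge\cdots$ list the numbers $\rho^k$, $k\ge1$, each repeated $\dim\mathcal H_k$ times. These are the singular values for Kato's model.

**Theorem 2.** *For every star domain and every $n\ge1$, we have $r_1\cdots r_n\ge r_1^\circ\cdots r_n^\circ$. Moreover,*

$$
R\ge\rho,\qquad \chi^2\ge\frac{1+\rho^2}{(1-\rho^2)^{d-1}}-1.
$$

*For any fixed $\rho\in(0,1)$, the following are equivalent:*

(a) *$R=\rho$;*

(b) *$E(X\mid Y)$ is a linear function of $Y$;*

(c) *$(X,Y)$ and $(Y,X)$ have the same distribution;*

(d) *$K$ is a Euclidean ball centred at the origin.*

The proof is in Appendix B. Kato's model is thus the least dependent member of the family, and the only one in which both regressions are linear. A related characterization is due to Pitt (1989), who showed that independence of the exit time and the exit place essentially forces a bounded domain to be a centred ball.

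### 3.2. A monotonicity formula

The upper bounds for convex domains come from the following result.

**Theorem 3.** *Let $K$ be a bounded open convex set containing the origin. Let $w\ge0$ be continuous and subharmonic on $K$, and put*

$$
\Psi(t)=E\int_0^{\tau_t}w(B_s)\,ds.
$$

*Then $\Psi(t)/t$ is nondecreasing on $(0,1)$.*

The proof is in Appendix A. It takes a path which stays in $aK$ and translates the whole path by an independent motion until it meets the boundary of a larger dilate. By subharmonicity, this does not decrease the mean of $w$ at the endpoint. The translating motion followed by the original path forms a single longer path. A supporting hyperplane of $K$ then bounds the total weight with which each longer path is produced.

### 3.3. Upper bounds for convex domains

Let $\Phi$ be continuous on a closed interval $J$, possibly unbounded. Assume that, in the interior of $J$, the function $\Phi$ is $C^2$, $\Phi''>0$ and $1/\Phi''$ is concave. Write

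$$
\operatorname{Ent}_\Phi(Z)=E\Phi(Z)-\Phi(EZ).
$$

This class of functionals comes from Latała and Oleszkiewicz (2000); see also Chafaï (2004). It includes the variance, given by $\Phi(u)=u^2$, and the entropy, given by $\Phi(u)=u\log u$.

**Theorem 4.** *Let $K$ be a bounded open convex set containing the origin. Then $R<\rho^{1/2}$. For $\Phi$ as above and every $f:\partial K\to J$ with $f,\Phi(f)\in L^1(\omega)$,*

$$
\operatorname{Ent}_\Phi\big[E\{f(Y)\mid X\}\big]\le\rho\,\operatorname{Ent}_\Phi\{f(Y)\}.\tag{3.1}
$$

**Proof.** We may assume that the harmonic extension $h$ is not constant. By the maximum principle, it then takes values in the interior of $J$. The function

$$
(u,p)\longmapsto\Phi''(u)\|p\|^2=\sup_{v\in\mathbb R^d}\left\{2v'p-\frac{\|v\|^2}{\Phi''(u)}\right\}
$$

is convex, and the components of $(h,\nabla h)$ are harmonic. Therefore

$$
w=\tfrac12\Delta\{\Phi(h)\}=\tfrac12\Phi''(h)\|\nabla h\|^2
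$$

is nonnegative, continuous and subharmonic. For $t<1$, Itô's formula and Jensen's inequality give

$$
\Psi(t)=\operatorname{Ent}_\Phi\{h(B_{\tau_t})\}\le\operatorname{Ent}_\Phi\{f(Y)\}.
$$

By Theorem 3, $\Psi(\rho)\le(\rho/t)\Psi(t)$ for $\rho<t<1$. Letting $t\uparrow1$ proves (3.1). For $\Phi(u)=u^2$ we have $\Psi=\varphi_f$, so Lemma 1 applies with $\kappa=1$. $\square$

We note two consequences. First, let $W$ be any variable which is conditionally independent of $U$ given $V$. Apply (3.1) with $\Phi(u)=u\log u$ to the conditional density of $Y$ given $W$, and average over $W$. This shows that mutual information satisfies

$$
I(W;U)\le\rho\,I(W;V).
$$

Second, let $h$ be harmonic in a neighbourhood of $\overline K$. For $f=h$, the two sides of (3.1) agree at $\rho=1$. Comparing their derivatives there gives the Poincaré inequality

$$
\operatorname{Var}\{h(Y)\}\le2E\{h(Y)\,Y'\nabla h(Y)\}.\tag{3.2}
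$$

If $h>0$, the same argument and $E\{Y'\nabla h(Y)\}=0$ give

$$
E\left\{h(Y)\log\frac{h(Y)}{h(0)}\right\}\le E\{Y'\nabla h(Y)\,\log h(Y)\}.
$$

The constants depend neither on the dimension nor on the convex domain.

## 4. Bivariate circular case

When $d=2$, a weaker bound survives without convexity.

**Theorem 5.** *For every star domain in the plane, $R<\rho^{1/4}$.*

The proof, given in Appendix B, uses a conformal map onto the unit disc $\mathbb D$ and the following inequality. The identity in its proof is a case of the local Douglas formula of Richter and Sundberg (1991). For analytic functions, a prime denotes the derivative.

**Lemma 2.** *Let $p$ and $F(z)=\sum_{n\ge1}a_nz^n$ be analytic on $\mathbb D$, with $\operatorname{Re}p>0$ and $p(0)=1$. Then*

$$
\frac1\pi\int_{\mathbb D}|F'|^2\operatorname{Re}p\,dA\ge\frac14\sum_{n\ge1}|a_n|^2 ,
$$

*where $dA$ is area measure.*

**Proof.** Replacing $p(z)$ and $F(z)$ by $p(rz)$ and $F(rz)$ restricts the integral to $r\mathbb D$. By monotone convergence, we may thus assume that both functions are analytic near $\overline{\mathbb D}$.

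The function $\operatorname{Re}p$ is then a probability mixture of Poisson kernels. By rotation, it suffices to treat the kernel $P(re^{i\theta})=\sum_{j\in\mathbb Z}r^{|j|}e^{ij\theta}$. Termwise integration gives

$$
\frac1\pi\int_{\mathbb D}|F'|^2P\,dA=\sum_{m,n\ge1}\min(m,n)\,a_m\overline{a_n}=\sum_{j\ge1}|b_j|^2,\qquad b_j=\sum_{n\ge j}a_n .
$$

Since $a_n=b_n-b_{n+1}$, we have $\sum|a_n|^2\le4\sum|b_j|^2$. $\square$

## 5. Extremal models

### 5.1. Two families of examples

The first family consists of the balls

$$
K_\eta=\{x;\|x+\eta\|<1\},\qquad\|\eta\|<1.
$$

Write $P(a,v)=(1-\|a\|^2)/\|v-a\|^d$. With respect to the uniform distribution on $S^{d-1}\times S^{d-1}$, the pair $(X+\eta,Y+\eta)$ has density

$$
P(\eta,u)\,P\{\rho u+(1-\rho)\eta,\,v\}.\tag{5.1}
$$

Both marginals are the exit distribution $\mathrm{Exit}_d(\eta)$ of Kato (2009). This model differs from the generalization in Section 5.1 of that paper, where the two spheres remain concentric.

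The second family is obtained by removing a cone from a large ball. For $m\in\{2,3\}$ with $m\le d$, and for $c\ge0$ and $n\ge1$, consider the gauge

$$
N_n(x)=\max\left\{x_1-c\,(x_2^2+\cdots+x_m^2)^{1/2},\ \frac{\|x\|}{n}\right\}.\tag{5.2}
$$

### 5.2. Sharpness of the bounds

**Theorem 6.** *Let $\rho\in(0,1)$.*

(i) *For every $d\ge2$, the values of $R$ for the balls $K_\eta$ fill the interval $[\rho,\rho^{1/2})$. This is therefore the exact range of $R$ over bounded convex domains.*

(ii) *For $d=2$, the supremum of $R$ over the gauges (5.2) is $\rho^{1/4}$.*

(iii) *For every $d\ge3$, the supremum of $R$ over the gauges (5.2) is $1$.*

The proof is in Appendix B.

Part (i) shows that, in each dimension and for each $\Phi$, the factor $\rho$ in (3.1) is the best one valid for all bounded convex domains. Indeed, take $f=u_0+\varepsilon g$ with $u_0$ interior to $J$ and $g$ bounded, and let $\varepsilon\to0$. Any factor valid for a given domain must then be at least $R^2$.

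The constant $2$ in (3.2) is also best possible. If it could be replaced by $C<2$, applying the inequality to $x\mapsto h(tx)$ would show that $\varphi_f(t)/t^{2/C}$ is nondecreasing. This would give $R^2\le\rho^{2/C}$ for all bounded convex domains, contrary to (i).

## Appendix A: Proof of Theorem 3

Throughout this appendix, $N$ is subadditive. We prove an inequality for random walks and then pass to the limit.

### A.1. A deterministic lemma

Let $z_0=0,z_1,\dots,z_n$ satisfy $N(z_k-z_{k-1})\le\delta$ for all $k$, and put $M=\max_kN(z_k)$. For $1\le s\le n$ and $0\le r\le s$, define

$$
A_s(r)=\max_{0\le i\le r}\ \max_{s\le j\le n}N(z_i+z_j-z_s),\qquad D_s=A_s(s)-A_s(s-1).
$$

Thus $A_s(r)$ is the largest value of $N$ reached when the part of the path after time $s$ is restarted from any of $z_0,\dots,z_r$.

**Lemma 3.** *We have $0\le D_s\le\delta$, and $D_s>0$ implies $A_s(s)=M$. For every $a>0$,*

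$$
\sum_{s=1}^nD_s\,\mathbf 1\{A_s(0)<a\}\le a+\delta .
$$

**Proof.** The bound $D_s\ge0$ is immediate. The bound $D_s\le\delta$ follows from

$$
N(z_j)\le N(z_{s-1}+z_j-z_s)+N(z_s-z_{s-1}).
$$

If $D_s>0$, the maximum defining $A_s(s)$ is attained at $i=s$. Taking $j=s$ in $A_s(s-1)$, we get

$$
\max_{j\ge s}N(z_j)=A_s(s)>A_s(s-1)\ge\max_{i<s}N(z_i).
$$

Hence $A_s(s)=M$, and every index $q$ with $N(z_q)=M$ satisfies $q\ge s$.

Now fix one index $q$ with $N(z_q)=M$. By the Hahn–Banach theorem, there is a linear function $\ell\le N$ with $\ell(z_q)=M$. Neither $q$ nor $\ell$ depends on $s$. Put $L_s=\max_{i\le s}\ell(z_i)$, so that $L_s\le M$ and $0\le L_s-L_{s-1}\le\delta$.

Suppose that $D_s>0$. Since $q\ge s$, we may take $j=q$ in $A_s(s-1)$. This gives

$$
A_s(s-1)\ge L_{s-1}+M-\ell(z_s),
$$

and so $0<D_s\le\ell(z_s)-L_{s-1}$. It follows that $L_s=\ell(z_s)$ and $D_s\le L_s-L_{s-1}$. If in addition $A_s(0)<a$, then

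$$
M-L_s=\ell(z_q-z_s)\le N(z_q-z_s)\le A_s(0)<a.
$$

Each nonzero term of the sum is therefore at most the length of an interval $(L_{s-1},L_s]$ contained in $(M-a-\delta,M]$. These intervals are disjoint. $\square$

### A.2. The inequality for random walks

Fix $0<a<c<1$. Let $S_0=0,S_1,\dots$ be a random walk whose steps are uniform on the Euclidean sphere of radius $\varepsilon$. Put

$$
\delta=\max\{N(x);\|x\|\le\varepsilon\},\qquad b=c-\delta,
$$

and take $\varepsilon$ so small that $b>a$. Extend $w$ by zero outside $K$. With $M_n=\max_{k\le n}N(S_k)$, define

$$
\Psi_\varepsilon(t)=\sum_{n\ge0}E\big[w(S_n)\mathbf 1\{M_n<t\}\big],\qquad0<t<1.
$$

This is finite, since $w$ is bounded on $t\overline K$ and the exit time of the walk has finite mean. We claim that

$$
c\,\Psi_\varepsilon(a)\le(a+\delta)\,\Psi_\varepsilon(c).\tag{A.1}
$$

Let $\tilde S$ be an independent copy of $S$. Fix $m\ge0$ and put

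$$
C_r=\max_{0\le i\le r}\ \max_{0\le j\le m}N(S_i+\tilde S_j).
$$

Condition on $\tilde S$, and suppose that $C_0=\max_{j\le m}N(\tilde S_j)<a$. For $u\in(a,b)$, let $\sigma_u=\min\{r;C_r\ge u\}$. This is a stopping time for $S$. It is at least $1$, and it is almost surely finite because $C_r\ge M_r$.

For $r<\sigma_u$, the closed ball of radius $\varepsilon$ about $S_r+\tilde S_m$ lies in $cK$. Hence $w(S_{r\wedge\sigma_u}+\tilde S_m)$ is a bounded submartingale, and

$$
w(\tilde S_m)\le E\{w(S_{\sigma_u}+\tilde S_m)\mid\tilde S\}.
$$

We have $\sigma_u=s$ exactly when $C_{s-1}<u\le C_s$. Integrating over $u\in(a,b)$ and taking expectations yields

$$
(b-a)\,E\big[w(\tilde S_m)\mathbf 1\{C_0<a\}\big]
\le\sum_{s\ge1}E\big[w(S_s+\tilde S_m)\,\lambda_s\,\mathbf 1\{C_0<a\}\big],\tag{A.2}
$$

where $\lambda_s$ is the length of $(C_{s-1},C_s]\cap(a,b)$.

For fixed $s$ and $m$, put $n=s+m$. The concatenated path

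$$
(z_0,\dots,z_n)=(S_0,\dots,S_s,\ S_s+\tilde S_1,\dots,S_s+\tilde S_m)
$$

has the distribution of $(S_0,\dots,S_n)$. For this path, $A_s(r)=C_r$ for $0\le r\le s$, and so $\lambda_s\le D_s$. If $\lambda_s>0$, then $C_s>a$ and $C_{s-1}<b$, and Lemma 3 gives

$$
a<M=C_s<b+\delta=c.
$$

Now sum (A.2) over $m$ and collect the terms with $s+m=n$. All terms are nonnegative. With $A_s$ and $D_s$ computed from $(S_0,\dots,S_n)$, we obtain

$$
\begin{aligned}
(b-a)\Psi_\varepsilon(a)
&\le\sum_{n\ge1}E\left[w(S_n)\mathbf 1\{a<M_n<c\}\sum_{s=1}^nD_s\mathbf 1\{A_s(0)<a\}\right]\\
&\le(a+\delta)\{\Psi_\varepsilon(c)-\Psi_\varepsilon(a)\},
\end{aligned}
$$

where the last step is Lemma 3. Since $(b-a)+(a+\delta)=c$, this proves (A.1).

### A.3. Passage to Brownian motion

Fix $t\in(0,1)$. Put $B^\varepsilon_s=S_{\lfloor sd/\varepsilon^2\rfloor}$ and $\tau_t^\varepsilon=\inf\{s;N(B_s^\varepsilon)\ge t\}$. Then

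$$
\frac{\varepsilon^2}{d}\Psi_\varepsilon(t)=E\int_0^{\tau_t^\varepsilon}w(B_s^\varepsilon)\,ds.\tag{A.3}
$$

By Donsker's theorem and Skorokhod's representation, we may assume that, along a sequence $\varepsilon\downarrow0$, $B^\varepsilon\to B$ locally uniformly with probability one. Immediately after $\tau_t$, Brownian motion crosses a supporting hyperplane of $tK$. Hence $\tau_t^\varepsilon\to\tau_t$. Since $w$ is continuous on $t\overline K$, the integrals in (A.3) converge almost surely.

The martingale $\|S_n-S_0\|^2-n\varepsilon^2$ shows that the mean of $\tau_t^\varepsilon$ is at most $(\operatorname{diam}K+\varepsilon)^2/d$ from every starting point in $tK$. By the Markov property, these times have exponential tails uniformly in small $\varepsilon$. The integrals are therefore uniformly integrable, and (A.3) tends to $\Psi(t)$.

Multiplying (A.1) by $\varepsilon^2/d$ and letting $\varepsilon\downarrow0$ gives $c\Psi(a)\le a\Psi(c)$. $\square$

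## Appendix B: Proofs of Theorems 2, 5 and 6

**Proof of Theorem 2.** If $p\in\mathcal H_k$ with $k\ge1$, then $\int p\,d\omega=0$ and $Tp=\rho^kp$. A harmonic polynomial which vanishes $\omega$-almost everywhere is zero, by full support and the maximum principle. Thus $T$ has an $n$-dimensional invariant subspace of functions with mean zero on which its eigenvalues are $r_1^\circ,\dots,r_n^\circ$.

The singular values of this restriction are at most $r_1,\dots,r_n$, respectively. Taking its determinant gives the product inequality; this is Weyl's classical comparison of eigenvalues and singular values. The case $n=1$ is $R\ge\rho$. Triangularizing the restriction in an orthonormal basis gives $\sum_{j\le n}(r_j^\circ)^2\le\sum_{j\le n}r_j^2$. The bound for $\chi^2$ now follows from

$$
\sum_{k\ge0}(\dim\mathcal H_k)\,t^k=\frac{1+t}{(1-t)^{d-1}} .
$$

If (d) holds, the spaces $\mathcal H_k$ give an orthogonal decomposition of $L^2(\omega)$. Hence $T$ is self-adjoint and $r_1=\rho$, which gives (c) and (a). By Theorem 1, (c) implies (b).

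If (a) holds and $\ell$ is linear, then $\langle T^*\ell,\ell\rangle=\rho\|\ell\|^2$ and $\|T^*\ell\|\le\rho\|\ell\|$ in $L^2(\omega)$. Equality in the Cauchy–Schwarz inequality gives $T^*\ell=\rho\ell$, so (b) holds.

It remains to show that (b) implies (d). If $E(X\mid Y)=AY$, then $A\Sigma=E(XY')=\rho\Sigma$, so $A=\rho I$. For $p\in\mathcal H_k$, conditioning on $X$ and on $Y$ in turn gives

$$
\rho^kE\{Y_ip(Y)\}=E\{X_ip(Y)\}=\rho E\{Y_ip(Y)\}.
$$

Thus $E\{Y_ip(Y)\}=0$ whenever $k\ge2$.

Let $q\in\mathcal H_k$ with $k\ge1$. Direct differentiation and Euler's identity show that

$$
p_i=x_iq-\frac{\|x\|^2\,\partial_iq}{2k+d-2}\in\mathcal H_{k+1},\qquad
\sum_{i=1}^dx_ip_i=\frac{k+d-2}{2k+d-2}\,\|x\|^2q .
$$

It follows that $E\{\|Y\|^2q(Y)\}=0$. The function $\|y\|^2-E\|Y\|^2$ is therefore orthogonal in $L^2(\omega)$ to every harmonic polynomial.

We now use Walsh's theorem: a function harmonic near a compact set with connected complement is a uniform limit, on that set, of harmonic polynomials (Armitage and Gardiner (2001), Section 2.6). If $f\in C(\partial K)$ has harmonic extension $h$, then $x\mapsto h(tx)$ is harmonic near $\overline K$ and tends to $f$ uniformly on $\partial K$ as $t\uparrow1$. Harmonic polynomials are thus dense in $C(\partial K)$. Hence $\|Y\|$ is almost surely constant, and (d) follows from full support. $\square$

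**Proof of Theorem 5.** Identify $\mathbb R^2$ with $\mathbb C$, and let $g:\mathbb D\to K$ be conformal with $g(0)=0$. Since $K$ is star-shaped, $\operatorname{Re}\{zg'(z)/g(z)\}>0$ (Duren (1983), Section 2.5). Therefore $p(z)=g(z)/\{zg'(z)\}$ has positive real part, and $p(0)=1$.

Let $G(x)=-(2\pi)^{-1}\log|g^{-1}(x)|$ be the Green function of $K$. Its radial derivative satisfies

$$
\Lambda(x):=-x'\nabla G(x)=\frac1{2\pi}\operatorname{Re}p\{g^{-1}(x)\}>0.
$$

Let $f\in L^2(\omega)$ have harmonic extension $h$. The occupation density of $B$ before $\tau_t$ is $2G(x/t)$, so Itô's formula gives

$$
\varphi_f(t)=2\int_{tK}G(x/t)\|\nabla h(x)\|^2\,dx.\tag{B.1}
$$

Since $G$ vanishes on $\partial K$, we have $G(x/t)=\int_{N(x)}^t\Lambda(x/s)\,ds/s$ for $0<N(x)<t$. By Tonelli's theorem,

$$
\varphi_f(t)=2\int_0^t\mathcal E(s)\frac{ds}{s},\qquad
\mathcal E(s)=\int_{sK}\Lambda(x/s)\|\nabla h(x)\|^2\,dx.\tag{B.2}
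$$

Fix $s\in(0,1)$. Let $F(z)=\sum_{n\ge1}a_nz^n$ be the analytic function with real part $h\{sg(z)\}-h(0)$. Substituting $x=sg(z)$ in (B.1) and (B.2), we find

$$
\varphi_f(s)=\frac1\pi\int_{\mathbb D}|F'|^2\log\frac1{|z|}\,dA=\frac12\sum_{n\ge1}|a_n|^2,\qquad
\mathcal E(s)=\frac1{2\pi}\int_{\mathbb D}|F'|^2\operatorname{Re}p\,dA .
$$

Lemma 2 gives $\mathcal E(s)\ge\varphi_f(s)/4$. By (B.2), $t\,d\varphi_f/dt\ge\varphi_f(t)/2$ almost everywhere, so $\varphi_f(t)/t^{1/2}$ is nondecreasing. Lemma 1 with $\kappa=1/2$ completes the proof. $\square$

**Proof of Theorem 6.** We first treat unbounded cones and then approximate them by bounded domains. The use of homogeneous harmonic functions to estimate exits from cones follows Burkholder (1977).

*Step 1: a tail estimate.* Let $m\in\{2,3\}$ and $c\ge0$, and consider the convex cone

$$
\mathcal C=\{x\in\mathbb R^m;\ x_1\ge c\,(x_2^2+\cdots+x_m^2)^{1/2}\}.
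$$

Assume that there is a positive harmonic function $u$ on $\mathbb R^m\setminus\mathcal C$ which is homogeneous of degree $\alpha>0$ and vanishes continuously on $\partial\mathcal C$.

Let $\beta$ consist of the first $m$ coordinates of $B$, and let $e_1$ be the first coordinate vector. Let $\sigma_t$ be the time at which $\beta$ hits $te_1+\mathcal C$, and put $Z_t=\beta_{\sigma_t}$. By scaling, $P(\sigma_t<\infty)$ does not depend on $t>0$. It equals $1$ because $\beta$ immediately enters the interior of $\mathcal C$. Scaling also shows that $Z_\rho$ is distributed as $\rho Z_1$.

For $r>1$, let $\theta_r$ be the first time at which $\|\beta-e_1\|=r$. Optional stopping of $u(\beta-e_1)$ gives

$$
u(-e_1)\le r^\alpha\Big(\sup_{\|x\|=1,\ x\notin\mathcal C}u(x)\Big)P(\theta_r<\sigma_1).
$$

The probability that Brownian motion started at $x$ enters the interior of $\mathcal C$ before the set $\{y;\|y\|\le1/2\}$ is positive and lower semicontinuous in $x$ on the unit sphere. It is therefore bounded away from zero there. Scaling and the strong Markov property at $\theta_r$ show that $P(\|Z_1-e_1\|>r/2)$ is at least a constant multiple of $r^{-\alpha}$. Hence

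$$
q(r):=P(\|Z_1\|>r)\ge c_0r^{-\alpha}
$$

for some $c_0>0$ and all large $r$. For every $\lambda>1$, it follows that

$$
\limsup_{r\to\infty}\frac{q(\lambda r)}{q(r)}\ge\lambda^{-\alpha}.\tag{B.3}
$$

Otherwise, iteration along the radii $\lambda^nr_0$ would contradict the lower bound on $q$.

*Step 2: correlation of tail events.* Since $\mathcal C$ is a convex cone,

$$
Z_\rho+(1-\rho)e_1+\mathcal C\subset e_1+\mathcal C.
$$

Let $W$ be the largest norm reached by the process $\beta_{\sigma_\rho+s}-Z_\rho$, $s\ge0$, up to the time it hits $(1-\rho)e_1+\mathcal C$. Then $W$ is almost surely finite and independent of $Z_\rho$, and $\|Z_1-Z_\rho\|\le W$.

Fix $\gamma>0$ and put $\lambda=(1+\gamma)/\rho$. The events $\{\|Z_\rho\|>(1+\gamma)r\}$ and $\{\|Z_1\|>r\}$ have probabilities $q(\lambda r)$ and $q(r)$. Their intersection has probability at least $q(\lambda r)P(W<\gamma r)$. For large $r$, the correlation of their indicators is thus at least

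$$
\left\{\frac{q(\lambda r)}{q(r)}\right\}^{1/2}\{P(W<\gamma r)-q(r)\}.
$$

The second factor tends to $1$. Using (B.3) and letting $\gamma\downarrow0$, we conclude that

$$
\text{the maximal correlation of }(B_{\sigma_\rho},B_{\sigma_1})\text{ is at least }\rho^{\alpha/2}.\tag{B.4}
$$

*Step 3: the available exponents.* Let $\phi\in[0,\pi]$ be the angle between $x$ and $-e_1$.

For $m=2$ and $1/2<\alpha\le1$, take $u=\|x\|^\alpha\cos(\alpha\phi)$ on $\{\phi<\pi/(2\alpha)\}$. The complementary cone has the required form. It is a half-plane when $\alpha=1$.

For $m=3$ and $0<\alpha<1$, take $u=\|x\|^\alpha P_\alpha(\cos\phi)$, with the Legendre function

$$
P_\alpha(\cos\phi)=\sum_{n\ge0}\frac{(-\alpha)_n(\alpha+1)_n}{(n!)^2}\sin^{2n}(\phi/2).
$$

This $u$ is harmonic for $\phi<\pi$. The coefficients with $n\ge1$ are negative and of exact order $1/n$. Thus $P_\alpha(\cos\phi)$ decreases from $1$ to $-\infty$ on $[0,\pi)$ and has a unique zero $\phi_\alpha$. Since

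$$
P_\alpha(0)=\frac{\sqrt\pi}{\Gamma\{(1-\alpha)/2\}\,\Gamma(1+\alpha/2)}>0,
$$

we have $\pi/2<\phi_\alpha<\pi$. The cone $\{\phi\ge\phi_\alpha\}$ therefore has the required form.

*Step 4: bounded domains.* Maximal correlation is lower semicontinuous under convergence in distribution (Chang and Chen (2024), Lemma 2.3). Indeed, its defining supremum may be restricted to bounded continuous functions.

For the gauges (5.2), almost surely $(\rho X,Y)=(B_{\sigma_\rho},B_{\sigma_1})$ for all sufficiently large $n$. By (B.4), $\liminf_{n\to\infty}R\ge\rho^{\alpha/2}$. Taking $m=2$ and $\alpha\downarrow1/2$ proves (ii), in view of Theorem 5. Taking $m=3$ and $\alpha\downarrow0$ proves (iii).

For (i), let $\eta_n=(1-1/n)e_1$. Dilating a domain does not change $R$, and the balls $nK_{\eta_n}$ increase to the half-space $\{x;x_1<1\}$. The exit times from $\rho nK_{\eta_n}$ and $nK_{\eta_n}$ therefore increase to $\sigma_\rho$ and $\sigma_1$ with $c=0$, and the exit points converge. By (B.4) with $m=2$ and $\alpha=1$, we obtain $\liminf_{n\to\infty}R\ge\rho^{1/2}$.

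Finally, by (5.1), the value of $R$ for $K_\eta$ is the norm of the integral operator on $L^2(S^{d-1})$ with kernel

$$
\left\{\frac{P(\eta,u)}{P(\eta,v)}\right\}^{1/2}\big[P\{\rho u+(1-\rho)\eta,v\}-P(\eta,v)\big].
$$

This kernel is jointly continuous in $(\eta,u,v)$, so $R$ is continuous in $\eta$. It equals $\rho$ at $\eta=0$, and it lies in $[\rho,\rho^{1/2})$ by Theorems 2 and 4. The intermediate value theorem gives (i). $\square$
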